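# Gevrey and analytic regularity of resolvent samples for Koopman semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour integral methods assemble a Koopman semigroup from solutions of shifted transport equations, and the smoothness of these solutions determines the cost of a spectral discretization. For real-analytic vector fields, we ask when the resolvent at a single node in the right half-plane preserves the Gevrey class of order $s$. For $s>1$ and in any dimension, this forces the linearized flow to be bounded modulo the flow direction. The condition is also sufficient if $s\ge2$ and all equilibria are hyperbolic and interior to the domain. The threshold $2$ is sharp. For vector fields on the two-torus with positive second component, we settle every order. A class with $s>1$ is preserved exactly when the return map is $C^1$-conjugate to a rotation, and analytic functions are preserved exactly when the conjugacy is analytic. For these fields, exponential convergence of Fourier discretizations is therefore tied to the arithmetic of the rotation number, although the shifted equation has no small divisors.

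## 1 Introduction

We study the solution of a shifted transport equation,

$$(z-A)u=g,\qquad A=F\cdot\nabla,\qquad \operatorname{Re}z>0, \tag{1}$$

where $F$ is a real-analytic vector field with flow $\phi_t$. The operator $A$ generates the Koopman semigroup $K(t)g=g\circ\phi_t$, and $u=R(z)g$ is a sample of its resolvent [3]. Building on Colbrook [2], Horning and Gerlach [1] approximate $K(t)g$ by combining such samples at quadrature nodes on a vertical line. Smoother observables $g$ require fewer nodes.

The samples must themselves be discretized, and here the smoothness of $g$ may be lost. In [1, Sec. 4], a sample of a smooth observable develops a cusp, and the polynomial degree needed to resolve it rises sharply as the contour moves left. The evolved observable has no such defect: if $g$ is analytic, so is $K(t)g$ at every finite time. We ask which flows pass the regularity of $g$ on to its samples, in the classes that correspond to exponential and root-exponential spectral convergence.

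Finite differentiability is well understood. Equations like (1) gain derivatives as the shift grows relative to the expansion rate of the flow, as in Moser's work on positive systems [4]. Later results include Sobolev thresholds for Anosov flows [5] and regularity dichotomies over expanding maps [6]. Invariance of function spaces under a Koopman operator at a fixed time is studied in [7].

The closest work on analytic functions is that of Bonet and Domański, on power-bounded composition operators [8] and on spectra of composition operators on the real line [9]. For $z=0$, regularity of solutions is a classical source of rigidity, going back to Greenfield and Wallach [10]. That case involves small divisors, whereas (1) has a bounded inverse on continuous functions for every flow. We know of no earlier characterization of the flows for which this inverse preserves an analytic or Gevrey class.

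Our results are the following.

- If one node preserves one Gevrey class of order $s>1$, then the flow is *transversally non-expanding*. The same holds for analytic functions on a torus or a trapping region.
- If all equilibria are hyperbolic and interior, transversal non-expansion implies that every node preserves every class of order $s\ge2$. This implication fails for each $s<2$.
- For fields on the two-torus with $F_2>0$, we give necessary and sufficient conditions for every $s\ge1$. In particular, analytic solvability of (1) at one node forces the return map to be analytically linearizable.

The last statement is the hardest. Its proof rests on the fact that following an orbit changes a Hankel matrix of resolvent samples by a matrix of finite rank. Hankel determinants were used in a similar way by Hadamard [11] to disregard finitely many poles of a power series. We combine them with Birkhoff's construction of escaping continua (see [12]) and a simple form of the complex distortion estimates of Yoccoz [13]. The first two results adapt the familiar techniques of wave packets and time reparametrization.

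Section 2 fixes the setting, and Section 3 states the results. Section 4 translates them into discretization sizes. The proofs are in Section 5, followed by examples in Section 6. Appendix A records a classical fact about circle maps.

## 2 Resolvent samples of Koopman semigroups

### 2.1 Koopman semigroups

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\Omega\subseteq\mathbb T^d$ be open. After rescaling, this includes every bounded open subset of $\mathbb R^d$. Throughout, $F$ is real analytic near $\overline\Omega$ and $\phi_t(\Omega)\subseteq\Omega$ for all $t\ge0$.

A *node* is a number $z$ with $\delta=\operatorname{Re}z>0$. For bounded continuous $g$, the sample at $z$ is

$$u=R(z)g=\int_0^\infty e^{-zt}\,g\circ\phi_t\,dt,\qquad \|u\|_\infty\le\|g\|_\infty/\delta. \tag{2}$$

Splitting the integral gives

$$u(x)=\int_0^t e^{-zr}g(\phi_rx)\,dr+e^{-zt}u(\phi_tx). \tag{3}$$

### 2.2 Gevrey classes

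For $s\ge1$, the class $G^s=G^s(\Omega)$ consists of the smooth complex functions for which

$$\|g\|_{s,L}=\sup_{k\ge0}\ \sup_{x\in\Omega,\ |\theta|=1}\frac{|\partial_\theta^kg(x)|}{L^k\,k!^s}$$

is finite for some $L$. On a torus, $G^1$ is the class of real-analytic functions. We say that $R(z)$ *preserves* $G^s$ if $R(z)G^s\subseteq G^s$. No bound is assumed.

We will use the following estimate for compositions. Let $g\in G^s$ and $p\in\Omega$. Let $b(\sigma)\in\mathbb C$ and $v(\sigma)\in\mathbb C^d$ be holomorphic for $|\sigma|\le\rho$, with $v$ real on the real axis, $v(0)=0$ and $|v|\le\kappa\rho$. Then the $k$th Taylor coefficient at $\sigma=0$ satisfies

$$\Big|[\sigma^k]\ b(\sigma)\,g(p+v(\sigma))\Big|\le \sup|b|\,\sum_{j=0}^kC^{j+1}j!^{\,s-1}\rho^{\,j-k}, \tag{4}$$

where $C$ depends only on $g$ and $\kappa$. To see this, replace $g$ by its Taylor polynomial of degree $k$ at $p$, bound the homogeneous terms by polarization, and apply Cauchy's estimate.

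## 3 Regularity of the samples

This section addresses the following question.

> **For which flows is a resolvent sample as smooth as the observable?**

### 3.1 Analysis of two simple flows

Formula (2) suggests that the answer depends on whether $D\phi_t$ stays bounded. Two examples show that this needs correction.

First take $F=(0,\,2+\cos x_1)$ on $\mathbb T^2$. Here $\|D\phi_t\|_\infty$ grows linearly. However, every orbit has period $T=2\pi/(2+\cos x_1)$, so (3) gives

$$u=\frac1{1-e^{-zT}}\int_0^Te^{-zt}\,g\circ\phi_t\,dt .$$

Every class $G^s$ is preserved. Stretching in the direction of the flow does no harm in this example.

Next take $F=(-x_1^2,\,1)$ on $(0,1)\times\mathbb T$. There are no equilibria, and $\|D\phi_t\|\le1$. The sample of $g=x_1$ is Euler's integral, and for $k\ge1$,

$$u=\int_0^\infty\frac{e^{-zt}x_1}{1+tx_1}\,dt,\qquad \lim_{x_1\downarrow0}\partial_1^ku=(-1)^{k-1}\frac{k!\,(k-1)!}{z^k}. \tag{5}$$

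Thus $u\notin G^s$ for any $s<2$, at any node.

### 3.2 A criterion in any dimension

We call the flow *transversally non-expanding* if there is a constant $\kappa$ such that

$$\operatorname{dist}\big(D\phi_t(x)v,\ \mathbb RF(\phi_tx)\big)\le\kappa|v|\qquad\text{for all } x\in\Omega,\ t\ge0,\ v\in\mathbb R^d. \tag{6}$$

At an equilibrium, this says that $\|e^{tDF(x)}\|\le\kappa$.

**Theorem 1.** *Let $F$ and $\Omega$ be as in Section 2.1.*

*(a) If $R(z)$ preserves $G^s$ for one node $z$ and one $s>1$, then (6) holds. The same is true for $s=1$ if $\phi_1(\overline\Omega)\subseteq\Omega$, and in particular if $\Omega=\mathbb T^d$.*

*(b) Suppose that (6) holds and that every equilibrium in $\overline\Omega$ is hyperbolic and lies in $\Omega$. Then $R(z)$ preserves $G^s$ for every node and every $s\ge2$. The assumption on equilibria may be dropped if $D\phi_t(x)$ is bounded uniformly in $x\in\Omega$ and $t\ge0$.*

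*Proof.* See Sections 5.1 and 5.2. ∎

By (5), the number $2$ in part (b) cannot be lowered.

### 3.3 Flows on the two-torus

Let $\Omega=\mathbb T^2$ and suppose that $F_2>0$. Every orbit then crosses the circle $\Sigma=\{x_2=0\}$. The return map $f:\mathbb T\to\mathbb T$ is an orientation-preserving analytic diffeomorphism.

**Theorem 2.** *Let $F$ be analytic on $\mathbb T^2$ with $F_2>0$, and let $z$ be any node.*

*(a) For each $s>1$, the operator $R(z)$ preserves $G^s$ if and only if $f$ is $C^1$-conjugate to a rotation.*

*(b) The operator $R(z)$ preserves $G^1$ if and only if $f$ is analytically conjugate to a rotation. If there is no such conjugacy, then $R(z)g$ is non-analytic for a residual set of $g$ in the Fréchet space of entire periodic functions.*

*Proof.* See Sections 5.3 and 5.4. ∎

Yoccoz [13], completing work of Herman [14], found an explicit set $\mathcal H$ of irrational numbers with two properties. Every analytic circle diffeomorphism with rotation number in $\mathcal H$ is analytically conjugate to a rotation. Every irrational outside $\mathcal H$ is the rotation number of one that is not. The set $\mathcal H$ contains the Diophantine numbers and is properly contained in the Brjuno numbers.

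**Corollary 3.** *Fix a node $z$ and an irrational number $\varrho$. Then $R(z)$ preserves analytic functions for all analytic fields on $\mathbb T^2$ with $F_2>0$ and rotation number $\varrho$ if and only if $\varrho\in\mathcal H$.*

*Proof.* By Theorem 2(b), it suffices to realize a given analytic diffeomorphism $f$ as a return map, up to analytic conjugacy. The suspension of $f$ is an analytic surface with an analytic projection $x_2$ to $\mathbb T$ that increases along orbits. Since $f$ is isotopic to the identity, there is a smooth circle-valued function $x_1$ for which $(x_1,x_2)$ is a diffeomorphism onto $\mathbb T^2$. Replace $x_1$ by a $C^1$-close analytic map, which exists by the analytic embedding theorem [17]. ∎

## 4 Practical considerations for spectral discretizations

Computed samples are certified in [1] through their residuals. On $\mathbb T^d$, let $n(\epsilon)$ be the least degree of a trigonometric polynomial $\tilde u$ with $\|(z-A)\tilde u-g\|_\infty\le\epsilon$. Then

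$$n(\epsilon)=O\big(\log^s(1/\epsilon)\big)\quad\Longleftrightarrow\quad R(z)g\in G^s. \tag{7}$$

Indeed, membership in $G^s$ is equivalent to Fourier decay $O(e^{-c|\xi|^{1/s}})$. Given this decay, Fourier truncation has a small $C^1$ error and hence a small residual. Conversely, (2) bounds every Fourier coefficient of $R(z)g$ beyond degree $n(\epsilon)$ by $\epsilon/\delta$.

Theorem 2(b) therefore identifies, among the fields it covers, those for which Fourier solvers can reduce the residual exponentially for all analytic data. The answer does not involve $z$. Moving the contour to the right adds finitely many derivatives, but it cannot restore exponential convergence.

These statements concern individual samples. They do not exclude cancellation of discretization errors in a quadrature sum, and their constants need not be uniform along a contour.

## 5 Derivation of the criteria

### 5.1 Necessity of transversal non-expansion

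We first show that a resolvent preserving $G^s$ can raise frequencies only by a bounded factor.

**Lemma 4.** *Suppose that $R(z)$ preserves $G^s$. There is a constant $\kappa_0$ with the following property. Let $g_n$ be trigonometric polynomials with frequencies $|\xi|\le3dn$ and $\|g_n\|_\infty\le n$, and suppose that the samples $R(z)g_n$ are uniformly bounded. Suppose also that, for some $x\in\Omega$ and some finite complex measure $\nu$,*

$$[R(z)g_n](x+v/n)\longrightarrow\int e^{i\eta\cdot v}\,d\nu(\eta)\qquad\text{for all }v\in\mathbb R^d.$$

*Then $\nu$ is supported in $|\eta|\le\kappa$. Here $\kappa=\kappa_0$ if $s>1$, and $\kappa=\max\{\kappa_0,\,2/\operatorname{dist}(x,\partial\Omega)\}$ if $s=1$.*

*Proof.* The closed, absolutely convex sets $\{g:\|R(z)g\|_{s,j}\le j\}$ cover the Banach space with norm $\|\cdot\|_{s,1}$. Baire's theorem gives constants $C$ and $L$ with $\|R(z)g\|_{s,L}\le C\|g\|_{s,1}$. By Bernstein's inequality,

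$$\|g_n\|_{s,1}\le n\exp\big(s(3dn)^{1/s}\big).$$

Taking $k=\lceil n^{1/s}\rceil$, we obtain $|\partial_\theta^kR(z)g_n|\le(C_1n)^k$, where $C_1$ depends only on $C,L,s,d$. Put $\kappa_0=2eC_1$.

Fix $v$ and a unit vector $\theta$, and consider

$$U_n(\sigma)=[R(z)g_n]\big(x+(v+\sigma\theta)/n\big),\qquad |\sigma|\le k/\kappa .$$

The choice of $\kappa$ keeps these points in $\Omega$ for large $n$. On this interval, $U_n$ differs from its Taylor polynomial $P_n$ of degree $k-1$ by at most $(C_1k/\kappa)^k/k!\le2^{-k}$. So the $P_n$ are uniformly bounded there. Bernstein's growth estimate for polynomials then gives $|P_n(\sigma)|\le C'e^{\kappa|\sigma|}$ on $\mathbb C$.

By Montel's theorem, $\lim U_n$ extends to an entire function of exponential type at most $\kappa$. By the Paley–Wiener theorem, the image of $e^{i\eta\cdot v}d\nu(\eta)$ under $\eta\mapsto\eta\cdot\theta$ is supported in $[-\kappa,\kappa]$. Since this holds for all $v$, the measure $\nu$ is supported in $|\eta\cdot\theta|\le\kappa$. Finally, $\theta$ is arbitrary. ∎

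*Proof of Theorem 1(a).* Fix $x\in\Omega$ and $t>0$, and put $y=\phi_tx$. By duality, it suffices to bound $D\phi_t(x)^T\xi$ for unit vectors $\xi\perp F(y)$. Choose $\xi_n\in\mathbb Z^d$ with $|\xi_n-n\xi|\le\sqrt d$.

*Equilibria.* If $F(x)=0$, take $g_n(p)=e^{i\xi_n\cdot(p-x)}$. By dominated convergence, Lemma 4 applies with $\nu$ equal to the image of $e^{-zr}dr$, $r\ge0$, under $\eta(r)=e^{rDF(x)^T}\xi$. This curve is constant, injective, or periodic. If it has least period $T$, the repeated traversals contribute the nonzero factor $(1-e^{-zT})^{-1}$. In all three cases $\eta(t)$ lies in the support of $\nu$.

*Regular points.* If $F(x)\ne0$, we may assume $y\ne x$, by continuity in $t$. Take the wave packet

$$g_n(p)=\sqrt n\;e^{i\xi_n\cdot(p-y)}\prod_{j=1}^d\cos^{2n}\frac{p_j-y_j}2,\qquad |g_n(p)|\le\sqrt n\,e^{-n\operatorname{dist}(p,y)^2/4}.$$

Since $F(y)\neq0$, a flow box shows that any orbit spends time $O(\rho)$ within distance $\rho$ of $y$ during any unit time interval. Hence the samples $R(z)g_n$ are uniformly bounded, and the tails of the integral (2) are uniformly small.

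Let $t_0<t_1<\cdots$ be the times at which the forward orbit of $x$ visits $y$. Near one of them,

$$\phi_{t_j+\sigma/\sqrt n}(x+v/n)-y=\frac{\sigma F(y)}{\sqrt n}+\frac{\tfrac12\sigma^2DF(y)F(y)+D\phi_{t_j}(x)v}{n}+O(n^{-3/2}).$$

On compact time intervals that avoid the visits, the integrand is exponentially small. Using $\xi\cdot F(y)=0$ and dominated convergence, we find that

$$[R(z)g_n](x+v/n)\longrightarrow I\sum_je^{-zt_j}e^{i\eta_j\cdot v},\qquad \eta_j=D\phi_{t_j}(x)^T\xi,$$

where

$$I=\int_{\mathbb R}\exp\Big(-\tfrac14\sigma^2|F(y)|^2+\tfrac i2\sigma^2\,\xi\cdot DF(y)F(y)\Big)\,d\sigma\ne0 .$$

If $x$ is not periodic, the sum has one term. If $x$ has least period $T$, then $t_j=t_0+jT$ and $\eta_j=(D\phi_T(x)^T)^j\eta_0$. This sequence is injective or periodic, so the total coefficient of each $\eta_j$ is a single term or a nonzero geometric series. In either case Lemma 4 bounds every $\eta_j$, and $t$ is one of the $t_j$.

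For $s>1$ the bound does not depend on $x$. For $s=1$ it is uniform on the compact set $\phi_1(\overline\Omega)\subseteq\Omega$. This suffices because $D\phi_t$ is bounded for $t\le1$. ∎

### 5.2 Sufficiency for $s\ge2$

*Proof of Theorem 1(b).* The idea is to change time along nearby orbits so that they keep pace with a reference orbit. Fix $x\in\Omega$ and write $x_t=\phi_tx$, $F_t=F(x_t)$ and $J_t=DF(x_t)$. All constants below are independent of $x$.

*Step 1: the linear equation.* We construct uniformly bounded row vectors $\ell_t$ such that all solutions of

$$\dot v=J_tv+(\ell_tv)F_t \tag{8}$$

satisfy $|v(t)|\le\kappa_1|v(r)|$ for $t\ge r\ge0$. If $D\phi_t$ is uniformly bounded, take $\ell_t=0$.

Otherwise, (6) shows that the finitely many equilibria are hyperbolic sinks. They have a forward-invariant open neighborhood $W$ on which $D\phi_t$ is uniformly bounded, and $|F|$ is bounded below on $\overline\Omega\setminus W$. Set $\ell_t=0$ once $x_t\in W$. Before that time, set

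$$\beta_t=F_t^T/|F_t|^2,\qquad \ell_t=-\dot\beta_t-\beta_tJ_t .$$

Since $\dot F_t=J_tF_t$, solutions of (8) satisfy

$$v(t)=D\phi_{t-r}(x_r)v(r)+\Big(\int_r^t\ell_{r'}v(r')\,dr'\Big)F_t. \tag{9}$$

By (6), the component of $v(t)$ normal to $F_t$ has size at most $\kappa|v(r)|$. Outside $W$ the quantity $\beta_tv(t)$ is constant, which bounds the parallel component. The propagator of (8) is thus a product of at most two uniformly bounded factors.

*Step 2: the time change.* For small $v_0\in\mathbb C^d$, solve

$$\dot h=\vartheta F(h),\qquad\dot\tau=\vartheta,\qquad \vartheta=1+\ell_t(h-x_t),\qquad h(0)=x+v_0,\quad\tau(0)=0.$$

The difference $v=h-x_t$ satisfies (8) up to an error $O(|v|^2)$. Therefore

$$|v(t)|\le\kappa_1|v_0|+C\kappa_1\int_0^t|v|^2\,dr.$$

Let $\rho_t=c/(1+t)$ with $c$ small. A continuity argument shows that the solution up to time $t$ is holomorphic in $|v_0|\le\rho_t$, and that

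$$|v(t)|\le2\kappa_1|v_0|,\qquad|\vartheta-1|\le\tfrac12,\qquad|\tau(t)-t|\le1. \tag{10}$$

Equation (9) also gives $\|D\phi_t\|\le C(1+t)$. Repeat the continuity argument with $\ell=0$ and with this bound in place of $\kappa_1$. It shows that $\phi_t-x_t$ is holomorphic and bounded on a ball of radius $c(1+t)^{-3}$ about $x$. Each derivative of $\phi_t$ therefore grows at most polynomially in $t$. By (2), $u=R(z)g$ is smooth with bounded derivatives of every order.

*Step 3: the Gevrey bound.* For small real $v_0$ we have $h(t)=\phi_{\tau(t)}(x+v_0)$, so (3) becomes

$$u(x+v_0)=\int_0^{T}e^{-z\tau}g(h)\,\vartheta\,dt+e^{-z\tau(T)}u(h(T)).$$

Put $v_0=\sigma\theta$ and take the $k$th Taylor coefficient in $\sigma$. By (10), the last term contributes $O_k(e^{-\delta T}(1+T)^k)$, which vanishes as $T\to\infty$. For the integrand, apply (4) with radius $\rho_t$. This gives

$$\frac{|\partial_\theta^ku(x)|}{k!}\le C^{k+1}\sum_{j=0}^kj!^{\,s-1}\int_0^\infty e^{-\delta t}(1+t)^{k-j}dt\le C_1^{k+1}\sum_{j=0}^kj!^{\,s-1}(k-j)!\,.$$

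For $s\ge2$, each summand is at most $k!^{\,s-1}$. Hence $u\in G^s$. ∎

### 5.3 Reduction to the return map

We now work in the setting of Theorem 2. We identify $f$ with a lift to $\mathbb R$ and write $S_y=\{w\in\mathbb C:|\operatorname{Im}w|\le y\}$. Let $T(x)>0$ be the return time, and put

$$a=e^{-zT},\qquad a_n=\prod_{j=0}^{n-1}a\circ f^j,\qquad G(x)=\int_0^{T(x)}e^{-zt}g(\phi_t(x,0))\,dt .$$

By (3), the restriction $U=u|_\Sigma$ satisfies

$$U-a\,(U\circ f)=G,\qquad\text{so that}\qquad U=\sum_{n\ge0}a_n\,(G\circ f^n). \tag{11}$$

If $g\in G^s$, then $G\in G^s(\mathbb T)$. The map $(x,t)\mapsto\phi_t(x,0)$ is a local analytic diffeomorphism onto $\mathbb T^2$. It follows from (3) that $u\in G^s$ whenever $g$ and $U$ are in $G^s$.

Differentiate the identity describing the $n$th return to $\Sigma$. Since $F$ is transverse to $\Sigma$, condition (6) implies $\sup_{n\ge0}\|(f^n)'\|_\infty<\infty$. Theorem 1(a) and Appendix A now give the following fact.

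> (∗) If $R(z)$ preserves $G^s$ for some $s\ge1$, then $f$ is $C^1$-conjugate to a rotation. The conjugacy can be chosen analytic if the rotation number is rational.

*Proof of Theorem 2(a).* Necessity is (∗). For sufficiency, choose an integer $B\ge2$ with $\gamma=\log6/\log B\le s-1$. Approximate the $C^1$ conjugacy by an analytic diffeomorphism and use the latter as a coordinate on $\Sigma$. We may then assume that $|\log(f^n)'|\le B^{-2}$ on $\mathbb R$ for all $n$.

Let $P(n,y)$ be the statement that, for all $j\le n$, the functions $f^j$ and $\log(f^j)'$ are holomorphic on $S_y$, with $|\log(f^j)'|\le1$ there. Then $P(1,y_0)$ holds for small $y_0$. We also take $y_0$ so small that $|a|\le b<1$ on $S_{3y_0}$.

Assume $P(n,y)$. The three-lines theorem gives $|\log(f^j)'|\le1/B$ on $S_{y/2}$, and hence $|\operatorname{Im}f^j(w)|\le e^{1/B}|\operatorname{Im}w|$ there. Any $B$ of these maps can therefore be composed on $S_{y/6}$. This proves $P(Bn,y/6)$.

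By induction, $P(n,cn^{-\gamma})$ holds for all $n\ge1$, with $c=y_0/6$. On the same strip, $|a_n|\le b^n$. Applying (4) to (11), we obtain

$$\frac{|U^{(k)}|}{k!}\le C^{k+1}\sum_{j=0}^kj!^{\,s-1}\sum_{n\ge0}b^n(1+n)^{\gamma(k-j)}\le C_1^{k+1}\sum_{j=0}^kj!^{\,s-1}(k-j)!^{\,\gamma}.$$

Each summand is at most $k!^{\,s-1}$, so $U\in G^s(\mathbb T)$. ∎

The analytic case depends on the next proposition, which is proved in Section 5.4.

**Proposition 5.** *Let $f$ be an analytic circle diffeomorphism that is $C^1$-conjugate to an irrational rotation. Let $a$ be analytic with $0<|a|<1$ on $\mathbb T$. If (11) has an analytic solution for every analytic $G$, then $f$ is analytically conjugate to a rotation.*

*Proof of Theorem 2(b).* Suppose that $f$ is a rotation in some analytic coordinate. For analytic $G$, the series (11) then converges uniformly on a thin strip. This proves sufficiency.

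Conversely, suppose that $R(z)$ preserves $G^1$. By (∗) and Proposition 5, we need only solve (11) for an arbitrary analytic $G$. Extend $G$ to a neighborhood of $\Sigma$ by $\tilde G(\phi_t(x,0))=e^{zt}G(x)$, so that $(z-A)\tilde G=0$. For small $r>0$, define

$$v(x_1,x_2)=\frac1{4\pi i}\int_{-ir}^{ir}\tilde G(x_1,\zeta)\cot\frac{x_2-\zeta}2\,d\zeta .$$

This function is analytic on $\mathbb T^2\setminus\Sigma$. By the Plemelj formula, its continuations $v_\pm$ across $\Sigma$ from the sides $\pm x_2>0$ satisfy $v_+-v_-=\tilde G$. Hence $g=(z-A)v$ extends analytically to all of $\mathbb T^2$.

By hypothesis, $V=R(z)g-v$ has analytic traces $V_\pm$ on $\Sigma$, and $V_--V_+=G$. Off $\Sigma$ we have $(z-A)V=0$, which gives $V_+=a\,(V_-\circ f)$. Thus $V_-$ solves (11).

For the last assertion, suppose that $R(z)g$ is analytic for a non-meager set of entire periodic $g$. Baire's argument gives constants $r,\rho,C$ such that the samples of $e^{i\xi\cdot x}$ are holomorphic and bounded by $Ce^{\rho|\xi|}$ for $|\operatorname{Im}x|\le r$. By (2) and the three-lines theorem, they are bounded by $C'e^{\rho|\xi||\operatorname{Im}x|/r}$. Summing Fourier series shows that $R(z)$ preserves $G^1$. ∎

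### 5.4 Hankel determinants and analytic linearization

We prove Proposition 5 by studying the growth of Hankel determinants away from the real axis. Their growth rate is positive. If $f$ is not linearizable, escaping complex orbits reduce that rate by a fixed amount at infinitely many scales, which is impossible.

*Proof of Proposition 5.* Let $\alpha$ be the rotation angle of $f$. Let $U_m$ solve (11) with $G(w)=e^{-imw}$, where $m\ge0$.

*Step 1: an a priori bound.* Apply Baire's theorem to the bounded periodic holomorphic functions on the interior of $S_1$. It gives $r>0$ and $C$ such that every $U_m$ is holomorphic on $S_r$, with $|U_m|\le Ce^m$ there. The $U_m$ are uniformly bounded on $\mathbb R$. By the three-lines theorem,

$$|U_m(w)|\le Ce^{\kappa m|\operatorname{Im}w|},\qquad w\in S_r, \tag{12}$$

for some $\kappa\ge1$. Enlarge $\kappa$ so that $\kappa^{-1}\le(f^n)'\le\kappa$ on $\mathbb R$ for all $n$.

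Choose $r_0<r$ such that $f$, $\log f'$, $a$ and $1/a$ are holomorphic near $S_{r_0}$, and $f(S_{r_0})\subseteq S_r$. The functional equation in (11) for $U_m$ then holds on $S_{r_0}$.

*Step 2: growth of the determinants.* For $0\le y\le r_0$, define

$$D_{m,N}=\det\big(U_{m+j+k}\big)_{j,k=0}^{N-1},\qquad M(y)=\limsup_{N\to\infty}\,\limsup_{m\to\infty}\ \frac1{mN}\log\max_{\operatorname{Im}w=y}|D_{m,N}(w)| .$$

We claim that

$$\frac y{2\kappa}\le M(y)\le\kappa y. \tag{13}$$

The upper bound follows from (12). For the lower bound, fix $N$ and put $\zeta_n=e^{-if^n}$. On the real axis, (11) and the Cauchy–Binet formula give

$$D_{m,N}=\sum_{I}c_I\,e^{-im\Theta_I},\qquad \Theta_I=\sum_{n\in I}f^n,\qquad c_I=\prod_{n\in I}a_n\prod_{\substack{n,n'\in I\\ n<n'}}(\zeta_n-\zeta_{n'})^2 .$$

Here $I$ runs over the $N$-element sets of nonnegative integers, and $\sum_I\|c_I\|_\infty<\infty$.

Let $I_0=\{0,\dots,N-1\}$. Since $f$ has no periodic points, $c_{I_0}$ has no real zeros. For $I\ne I_0$, the mean of the periodic function $\Theta_I-\Theta_{I_0}$ under the invariant probability measure is a positive integer multiple of $\alpha$. This mean is not in $2\pi\mathbb Z$. By analyticity, $\Theta_I-\Theta_{I_0}\notin2\pi\mathbb Z$ almost everywhere.

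It follows that the Cesàro means in $m$ of $D_{m,N}e^{im\Theta_{I_0}}$ converge to $c_{I_0}$ in $L^2(\mathbb T)$. In particular,

$$\limsup_{m\to\infty}\|D_{m,N}\|_{L^2}>0 .$$

On the other hand, $\Theta_I'\ge N/\kappa$ for every $I$. For $l\le mN/(2\kappa)$, one integration by parts shows that the coefficient of $e^{-ilx}$ in $c_Ie^{-im\Theta_I}$ is $O_I(1/(m+|l|))$. By dominated convergence over $I$, the projection of $D_{m,N}$ onto these modes tends to zero in $L^2$.

Along a subsequence, the modes with $l>mN/(2\kappa)$ therefore have $L^2$ norm bounded below. On the line $\operatorname{Im}w=y$ they are multiplied by $e^{ly}$. This proves (13).

The function $M$ is convex by the three-lines theorem, and $M(0)=0$. Consequently,

$$\lim_{y\downarrow0}M(y)/y\quad\text{exists and is finite.} \tag{14}$$

*Step 3: the determinants stay small along orbits.* Suppose that $w\in S_\varepsilon$ and $f^j(w)\in S_{r_0}$ for $0\le j\le n$. Iterating the functional equation gives

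$$a_n(w)\,U_m(f^nw)=U_m(w)-\sum_{j<n}a_j(w)e^{-imf^j(w)} .$$

The Hankel matrix formed from the last sum has rank at most $n$. For fixed $n$ and $N$, its entries are $O(e^{mr_0})$. Expand the determinant multilinearly in its columns. A nonzero term uses at most $n$ columns of that matrix, and its other columns are controlled by (12). Hence

$$|D_{m,N}(f^nw)|\le C_{n,N}\exp\big(m(N\kappa\varepsilon+nr_0)\big). \tag{15}$$

*Step 4: escaping arcs.* From now on, assume that $f$ is not analytically conjugate to a rotation. We claim that, whenever $0<\varepsilon<y\le r_0$, some forward iterate of $S_\varepsilon$ leaves $S_y$.

Otherwise the functions $f^n-\mathrm{id}-n\alpha$ have uniformly bounded imaginary parts on $S_\varepsilon$. They are also uniformly bounded on $\mathbb R$, so they are locally bounded in the interior of the strip. A subsequence of $n^{-1}\sum_{j<n}(f^j-j\alpha)$ then converges to an analytic $h$, with $h-\mathrm{id}$ periodic, $h\circ f=h+\alpha$ and $h'\ge1/\kappa$ on $\mathbb R$. This is an analytic conjugacy, which proves the claim.

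Let $q$ be a large denominator of a continued-fraction convergent of $\alpha/2\pi$. Put $y=c_0/q$, where $c_0>0$ is fixed so that

$$2\kappa c_0\sup_{S_{r_0}}|f''/f'|\le\tfrac15 .$$

Given $\varepsilon<y$, let $n$ be the first time at which $f^n(S_\varepsilon)\not\subseteq S_y$. This image is path connected, is symmetric under conjugation, and contains $\mathbb R$. It therefore contains an arc $\Gamma$ joining a point $x_0+\frac34iy$ to the boundary of the disc of radius $y/4$ about that point, and lying in the closed disc.

For $|w-x_0|\le y$ and $0\le j\le q$, we have

$$\left|\frac{(f^j)'(w)}{(f^j)'(x_0)}-1\right|\le\frac14. \tag{16}$$

Indeed, suppose that (16) holds at all earlier times $k<j$. Then $|f^k(w)-f^k(x_0)|\le2\kappa y$ at those times. By the chain rule and the choice of $c_0$, the logarithm of the ratio in (16) has modulus at most $1/5$. This gives (16) at time $j$.

By (16), each arc $f^j(\Gamma)$ lies within distance $2\kappa y$ of $f^j(x_0)$. It stays at height at least $y/(4\kappa)$ and has diameter at least $y/(8\kappa)$.

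The points $j\alpha$ with $0\le j<q$ are $4\pi/q$-dense in $\mathbb T$. Since the conjugacy is bi-Lipschitz, the points $f^j(x_0)$ are $O(y)$-dense. So there is a constant $B\ge1$, independent of $q$ and $\varepsilon$, with the following property. For every real $x$, some $2\pi\mathbb Z$-translate $\Gamma_x$ of one of these arcs satisfies

$$\Gamma_x\subseteq\{|w-x|\le By,\ \operatorname{Im}w\ge y/B\},\qquad\operatorname{diam}\Gamma_x\ge y/B. \tag{17}$$

*Step 5: the contradiction.* Take $\varepsilon=y/(4\kappa^2B)$ and $Y=2By$, with $q$ so large that $Y\le r_0$. On the strip $0\le\operatorname{Im}w\le Y$, consider the periodic subharmonic function

$$\Phi(w)=\frac1{mN}\log|D_{m,N}(w)|-\frac{M(Y)}Y\operatorname{Im}w .$$

Below, $o(1)$ refers to letting $m\to\infty$ and then $N\to\infty$, with $q$ fixed.

By the definition of $M$, we have $\Phi\le o(1)$ on both boundary lines. Every point of $\Gamma_x$ is reached from $S_\varepsilon$ in at most $n+q$ steps without leaving $S_{r_0}$. So (13), (15) and (17) give

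$$\Phi\le\kappa\varepsilon-\frac y{2\kappa B}+o(1)=-\frac y{4\kappa B}+o(1)\qquad\text{on }\Gamma_x,$$

uniformly in $x$.

Beurling's projection theorem [16] implies that an arc joining the center of a disc to its boundary has harmonic measure bounded below by an absolute constant throughout the concentric disc of half the radius. Apply this to a disc of radius $y/(2B)$ centered on $\Gamma_x$. By (17) and scale invariance, the harmonic measure of $\Gamma_x$ in the strip, seen from $x+iy$, is at least some $c_1=c_1(B)>0$.

The two-constants theorem now gives $\Phi(x+iy)\le-c_1y/(4\kappa B)+o(1)$, uniformly in $x$. Therefore

$$\frac{M(y)}y\le\frac{M(2By)}{2By}-\frac{c_1}{4\kappa B}.$$

This holds along the sequence $y=c_0/q\to0$, which contradicts (14). ∎

## 6 Examples

**Example 1: Linear flows.** The contraction $\dot x=-x$ on an interval and the rotation of a disc are the linear systems used in [1]. In both cases $\phi_t$ is linear with norm at most one. Differentiating (2) gives $\|R(z)g\|_{s,L}\le\|g\|_{s,L}/\delta$ for every $s\ge1$.

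**Example 2: A repelling equilibrium.** The field $F=2x-8x^3$ on $(-1,1)$, and its product with itself, are the nonlinear systems used in [1]. The domain is a trapping region, and (6) fails at the origin. By Theorem 1(a), no node preserves any Gevrey class.

**Example 3: Loss of regularity without a cusp.** On $\mathbb T^3$, take $F=(0,1,\cos x_1)$. All derivatives of $\phi_t$ grow at most linearly, so every sample of a smooth observable is smooth. However, $D\phi_t\,e_1=e_1-t\sin x_1\,e_3$ violates (6). At every node and for every $s\ge1$, there is therefore an observable in $G^s$ whose sample does not achieve the degree bound in (7). The first flow of Section 3.1 has the same growth of $D\phi_t$ and preserves every class. The difference is the direction of the shear.

Two cases remain open. We have no general characterization for $1\le s<2$ outside the setting of Theorem 2. The argument of Section 5.4 uses the positive harmonic measure of an arc, which has no counterpart when the cross-section has higher dimension. We also do not know whether the assumption on equilibria in Theorem 1(b) can always be removed.

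## Appendix A: Circle maps with bounded derivatives

The following criterion is classical [14]. We include the short argument.

**Lemma 6.** *Let $f$ be an orientation-preserving analytic circle diffeomorphism with $(f^n)'\le\kappa$ for all $n\ge0$. Then $f$ is $C^1$-conjugate to a rotation. If its rotation number is rational, the conjugacy can be chosen analytic.*

*Proof.* In the rational case, some iterate $f^q$ has a fixed point. Suppose that $f^q$ is not the identity, and take a component of the complement of its fixed set. Iteration stretches arbitrarily short arcs at one end of this component over almost all of it, which contradicts the derivative bound. So $f^q$ is the identity on $\mathbb T$. With $\alpha$ the rotation angle, $q^{-1}\sum_{j<q}(f^j-j\alpha)$ is an analytic conjugacy.

In the irrational case, Denjoy's theorem [15] makes $f$ topologically conjugate to a minimal rotation. Each $f^{-n}$ is then a uniform limit of forward iterates, and so is $\kappa$-Lipschitz. Hence the Birkhoff sums $\log(f^n)'$ are uniformly bounded.

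The Gottschalk–Hedlund theorem [15] states that a continuous function with bounded Birkhoff sums over a minimal homeomorphism of a compact space is a continuous coboundary. Thus $\log f'=\psi-\psi\circ f$ with $\psi$ continuous. A normalized primitive $h$ of $e^\psi$ satisfies $(h\circ f)'=h'$, and is the required conjugacy. ∎
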